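# Barriers for De-mixing Flows: Self-sufficient ICA Has Spurious Valleys, and a Shared Context Removes Them for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the sources in non-linear Independent Component Analysis (ICA) can be reached by a flow that decreases a population loss over all diffeomorphisms of $\mathbb R^d$, $d\ge2$. For Self-sufficient ICA (SICA), this is not always possible. Take any independent, temporally dependent sources with a positive density, a smooth time-invariant marginal and finite $\chi^2$ dependence on their contexts. The SICA loss then has at least $2^d-2$ spurious valleys. In each of them, its infimum is zero, some channel stays far from every source, and no descending flow can leave.

We then let each channel use the contexts of all channels. For non-degenerate Gaussian sources that are partly predictable in every direction, this removes all barriers. From every smooth mixing that, with its inverse, has polynomially bounded derivatives, some flow approaches the sources while raising the loss by an arbitrarily small amount. Moreover, every local minimizer in mean-square distance is global and recovers the sources up to a rotation and component-wise maps. The flows are constructed in the proof; we do not show that gradient descent finds them.

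## 1 Introduction

Non-linear Independent Component Analysis (ICA) seeks to undo an unknown invertible mixing of independent signals. Independence at one time point is not enough for this (Hyvärinen and Pajunen, 1999), but temporal structure often is (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). Such identifiability theorems describe the zeros of a loss. They leave open whether descent can get there.

Self-sufficient ICA (SICA; Liu, 2025) poses this question in a particularly clean form. Its loss asks that a masked value be predictable from its own channel as well as from all channels, and it involves no model of the source densities. Its algorithm moves the recovered signals along a de-mixing flow whose velocity does not depend on the context. Liu proves that an idealized step decreases the total correlation, and notes that the iterates may stop short of a solution. Could a sufficiently rich family of velocity fields always prevent this?

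We show that it cannot. For all temporally dependent sources satisfying mild density conditions, there are mixings from which no descending flow separates the signals, although the loss is already arbitrarily small (Theorem 3.2). The obstruction persists with unlimited data, exact velocities and unlimited capacity.

We also show how to remove the obstruction for non-degenerate Gaussian sources that are partly predictable in every direction. The SICA loss is the sum of a conditional total correlation and a penalty for using the contexts of other channels. The first term alone has no barriers between any polynomially bounded smooth mixing and the sources (Theorem 3.4). It also has no spurious local minima in mean-square distance (Theorem 3.5). Both results hold in every dimension $d\ge2$, with no smallness condition on the non-linearity. The proofs use the fact that an invertible flow can imitate the injection of noise, storing the removed information in the fine digits of one channel. Along these perturbations the loss solves a heat equation, and the maximum principle applies.

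## 2 From Own Context to Shared Context

**Notations.** Throughout, $d\ge2$ and diffeomorphisms are $C^\infty$. For a matrix $Z\in\mathbb R^{d\times T}$, $z_t$ is its $t$-th column, $Z_j$ is its $j$-th row, and $Z_{-j}$ collects the other rows. The context $C_t$ consists of the columns other than $t$, and $c_{j,t}$ is its $j$-th row. We write $I$ for mutual information, $\mathbf I$ for the identity matrix, and
$$\mathrm{TC}(U)=D_{\mathrm{KL}}\Big[p(U)\,\Big\|\,\prod_jp(U_j)\Big]$$
for the total correlation between the channels of $U$.

### 2.1 De-mixing Flows

The sources $S=[s_1,\dots,s_T]$ are observed as $x_t=f(s_t)$ and recovered as $z_t=g(x_t)$, where $f$ and $g$ are diffeomorphisms of $\mathbb R^d$. All losses depend only on $h:=g\circ f$. We write $S_{-t}$ for the source context, which determines $C_t$ and is determined by it.

A *flow from $h$* is a continuous path of diffeomorphisms $h_\tau$, with $h_0=h$, that is jointly smooth in $(\tau,s)$ on each of finitely many closed intervals covering $[0,1]$. It moves the recovered signals with the context-free velocity $(\partial_\tau h_\tau)\circ h_\tau^{-1}$. We place no other restriction on this velocity.

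### 2.2 Two Losses

The SICA loss is $\mathcal J=\sum_t\mathcal J_t$, where
$$\mathcal J_t(h):=\mathbb E\,D_{\mathrm{KL}}\Big[p(z_t\mid C_t)\,\Big\|\,\prod_jp(z_{j,t}\mid c_{j,t})\Big].$$
It satisfies $\mathcal J\le T\cdot\mathrm{TC}(Z)$ (Liu, 2025, Proposition 3.1).

Fix a time point $t$. Giving every channel the whole context yields the *shared-context loss*
$$\mathcal L(h):=\mathbb E\,D_{\mathrm{KL}}\Big[p(z_t\mid C_t)\,\Big\|\,\prod_jp(z_{j,t}\mid C_t)\Big].$$
This is the conditional independence criterion of Hyvärinen et al. (2019), with the context as auxiliary variable. Like $\mathcal J$, it assumes no parametric densities. Taking the logarithm of the ratio of the two products gives
$$\mathcal J_t=\mathcal L+\mathcal R,\qquad \mathcal R:=\sum_jI(z_{j,t};C_t\mid c_{j,t}).\tag{1}$$

## 3 The Landscape of De-mixing Flows

### 3.1 Barriers under Self-sufficiency

**Assumption 3.1.** The rows of $S$ are independent, $S$ has a positive density, and all columns have the same smooth positive density $\mu$. At every time point, the density of $(s_t,S_{-t})$ relative to the product of its two marginals is square integrable under that product. At the fixed time $t$, no source is independent of its context.

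Independent, stationary, non-white Gaussian autoregressive sources satisfy this assumption. Gaussianity is not required.

On mean-zero functions in $L^2(\mu)$, define
$$We:=\mathbb E[e(s_t)\mid S_{-t}],\qquad K:=W^*W.$$
By Assumption 3.1, $K$ is compact. It maps functions of source $k$ to functions of source $k$, and does not vanish on all of them. Among these functions, let $e_k$ be a unit eigenfunction with the largest eigenvalue $\lambda_k>0$. This is the most predictable feature of source $k$. For a Gaussian source, it is the standardized source itself. The quantity
$$R_{jk}(h):=\operatorname{Var}\mathbb E[e_k(s_{k,t})\mid z_{j,t}]\in[0,1]$$
equals one if channel $j$ recovers source $k$ up to an invertible map.

**Theorem 3.2 (Spurious valleys).** *Under Assumption 3.1, let $0<\delta<1/2$. There are $b>0$ and disjoint sets $\mathcal V_D$ of diffeomorphisms, one for each nonempty proper subset $D\subset[d]$, with the following properties.*

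1. *Every $h\in\mathcal V_D$ has $\mathcal J(h)<b$ and $R_{jk}(h)<\delta$ for all $j\in D$ and $k\in[d]$.*
2. *A flow that starts in $\mathcal V_D$ remains there as long as $\mathcal J<b$.*
3. *$\mathcal V_D$ contains maps with arbitrarily small $\mathrm{TC}(Z)$, and hence arbitrarily small $\mathcal J$. They can be taken to be end points of compactly supported, $\mu$-preserving flows from the identity.*

Take the mixing $f$ as in part 3, with $\mathrm{TC}(X)<b/T$, and start from $g=\mathrm{id}$. Then no flow that descends $\mathcal J$ or $\mathrm{TC}$ ever separates the sources. In particular, this applies to the idealized continuous-time SICA-WGF update of Liu (2025), with any family of velocity fields, for as long as it defines a smooth flow descending $\mathrm{TC}$.

The proof (Appendix A.2) shows that, at small loss, conditioning on a channel nearly commutes with $K$. A channel therefore carries either almost all of some highly predictable feature or almost none of any. It cannot pass continuously between these two states.

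### 3.2 Removing the Barriers Using a Shared Context

**Assumption 3.3.** The sources are jointly Gaussian, and both $\operatorname{Cov}(s_t\mid S_{-t})$ and $\operatorname{Cov}(\mathbb E[s_t\mid S_{-t}])$ are positive definite.

The sources may now depend on each other. We drop the index $t$ and absorb an affine map into $f$, so that
$$s=m+\xi,\qquad m:=\mathbb E[s\mid S_{-t}]\sim\mathcal N(0,\Gamma),\qquad \xi\sim\mathcal N(0,\mathbf I),\tag{2}$$
where $\xi$ is independent of the context and $\Gamma$ is positive definite. For independent sources, this normalization only centers and rescales each source. In these coordinates,
$$\mathcal L(h)=\mathbb E\,G_h(m),\qquad G_h(x):=\mathrm{TC}\big(h(x+\xi)\big),$$
and $\mathcal L(\mathrm{id})=0$.

We call $h$ *tempered* if $h$, $h^{-1}$ and all their derivatives grow at most polynomially. Tempered maps form a group. It contains the invertible affine maps and the polynomial coupling layers.

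**Theorem 3.4 (No barriers).** *Under Assumption 3.3, let $h$ be tempered and $\varepsilon>0$. There is a flow from $h$ such that*
$$\sup_\tau\mathcal L(h_\tau)\le\mathcal L(h)+\varepsilon,\qquad \mathcal L(h_1)\le\varepsilon,\qquad \mathbb E\|h_1(s)-s\|^2\le\varepsilon .$$

Let $\mathcal H$ be the set of diffeomorphisms with $\mathbb E\|h(s)\|^4<\infty$. We equip it with the distance $(\mathbb E\|h(s)-\tilde h(s)\|^2)^{1/2}$, which is the geometry in which SICA fits its velocities.

**Theorem 3.5 (No spurious local minima).** *Under Assumption 3.3, every local minimizer $h$ of $\mathcal L$ on $\mathcal H$ has $\mathcal L(h)=0$. Moreover, there are an orthogonal matrix $O$ and diffeomorphisms $\kappa_j$ of $\mathbb R$ such that $h_j(s)=\kappa_j((Os)_j)$ for all $j$.*

Gaussianizing each channel of such a minimizer leaves a linear mixture. If the sources are independent and stationary with distinct autocorrelations, second-order methods finish the separation (Tong et al., 1991; Belouchrani et al., 1997).

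The proofs (Appendices A.3–A.5) start by splitting $s$, with fresh noise $\eta\sim\mathcal N(0,\mathbf I)$, into
$$s'=v+c\,s+\sqrt{1-c^2}\,\eta,\qquad a=\sqrt{1-c^2}\,s-c\,\eta,\tag{3}$$
where $v\in\mathbb R^d$ and $c\in[0,1]$. Given $m$, these two parts are independent, and $s'\sim\mathcal N(v+cm,\mathbf I)$. Apply $h$ to $s'$ and append $a$ to the first channel. No information is lost, and the loss becomes
$$\Phi_h(v,c):=\mathbb E\,G_h(v+cm).\tag{4}$$
We show that invertible flows can imitate this operation arbitrarily well. As a function of $v$ and $c^2$, $\Phi_h$ solves a heat equation. It can therefore be kept below $\mathcal L(h)+\varepsilon$ along a path to $c=0$. At that point $h$ acts on pure noise and can be replaced at no cost.

The splitting is not free for SICA, because $s'$ and $a$ are dependent as sequences. This is why Theorems 3.2 and 3.4 can hold for the same sources.

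**Corollary 3.6 (Reweighted SICA).** *For $\beta>0$, the loss $\mathcal L+\beta\mathcal R$ has the same zeros as $\mathcal J_t$. Under the assumptions of Theorem 3.4, its flow raises this loss by at most $\varepsilon+\frac{\beta d}{2}\log\det(\mathbf I+\Gamma)$.*

*Proof.* Use (1) and the bounds $0\le\mathcal R\le d\,I(m;s)=\frac d2\log\det(\mathbf I+\Gamma)$, which hold for every $h$. ∎

**Remark 3.7.** Suppose that (2) holds, except that the density of $m$ is only within a factor $A$ of $\mathcal N(0,\Gamma)$. Since $\mathcal L$ is linear in the law of $m$, the same flow keeps the loss below $A^2\mathcal L(h)+A\varepsilon$.

## 4 Related Work

The closest work is Liu (2025), who introduces $\mathcal J$ and the context-free flows, and proves identifiability and one-step descent. Earlier theorems for temporal sources also concern exact solutions or global minimizers (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). Our description of the *zeros* of $\mathcal L$ is a variant of known linear identifiability results (Khemakhem et al., 2020). The new part of Theorem 3.5 is that local minimizers are zeros.

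Landscapes are better understood in linear ICA. Deflation with kurtosis has no spurious optima (Delfosse and Loubaton, 1995), whereas entropy contrasts can have them (Vrins et al., 2007). Jha et al. (2026) analyze a transport contrast near a source. The study of valleys and nearly monotone paths comes from neural network theory (Freeman and Bruna, 2017; Venturi et al., 2019). We know of no earlier global result of this kind for a prior-free ICA loss over all diffeomorphisms.

Several tools are borrowed. The operator $K$ is that of maximal correlation (Rényi, 1959), and its eigenfunctions are related to the slow features of Sprekeler et al. (2014). Lemma A.1 is a path version of the approximation of rearrangements by incompressible flows (Shnirelman, 1994; Brenier and Gangbo, 2003). The triangular maps we use are due to Rosenblatt (1952). The splitting (3) is Gaussian data fission (Leiner et al., 2025), and the martingale that selects $v$ is the Gaussian case of stochastic localization (Eldan, 2013).

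## 5 Conclusions

Under Assumption 3.1, the SICA loss has spurious valleys however expressive the flow is. Under Assumption 3.3, sharing the context removes the barriers and the spurious mean-square local minima, at the price of a rotation.

These are population results, and they have several limitations. The mixings constructed in Theorem 3.2 and the flows of Theorem 3.4 can have very large derivatives. We do not prove that a gradient flow converges, and we do not exclude local minima in stronger topologies such as $C^1$. Whether Theorem 3.4 holds for an arbitrary law of $m$ remains open.

## References

- Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*
- Brenier, Y. and Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE.*
- Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*
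- Delfosse, N. and Loubaton, P. (1995). Adaptive blind separation of independent sources: a deflation approach. *Signal Process.*
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Freeman, C. D. and Bruna, J. (2017). Topology and geometry of half-rectified network optimization. *ICLR.*
- Hälvä, H., et al. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS.*
- Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS.*
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks.*
- Hyvärinen, A., Sasaki, H. and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS.*
- Jha, A., Besserve, M. and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.
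- Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS.*
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*
- Liu, S. (2025). Self-sufficient independent component analysis for demixing flows. arXiv:2512.00665.
- Posner, E. (1975). Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory.*
- Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.*
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.*
- Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.*
- Shnirelman, A. (1994). Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.*
- Sprekeler, H., Zito, T. and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *JMLR.*
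- Tong, L., Liu, R., Soon, V. and Huang, Y. (1991). Indeterminacy and identifiability of blind identification. *IEEE Trans. Circuits Syst.*
- Venturi, L., Bandeira, A. and Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR.*
- Vrins, F., Pham, D.-T. and Verleysen, M. (2007). Mixing and non-mixing local minima of the entropy contrast for blind source separation. *IEEE Trans. Inf. Theory.*

## A Missing Proofs

We use the chain rule, data processing and Pinsker's inequality. We also use two standard facts about the KL divergence. It is the increasing limit of its values on refining partitions that generate the Borel sets, and it is jointly lower semicontinuous under weak convergence (Posner, 1975). We write $W_p$ for Wasserstein distances.

### A.1 Rearranging by Flows

**Lemma A.1.** *Let $\gamma_\tau$, $\tau\in[0,1]$, be a weakly continuous path of couplings of the uniform law on $(0,1)^d$ with itself, with $\gamma_0$ concentrated on the diagonal. For every $\epsilon>0$, there is a compactly supported, volume-preserving flow $\varphi_\tau$ from the identity with the following property. For uniform $y$, the law of $(y,\varphi_\tau(y))$ is within $\epsilon$ of $\gamma_\tau$ in $W_1$, for all $\tau$.*

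*Proof.* Divide the cube into $n^d$ blocks $Q_a$. The *table* of a coupling lists the masses of the sets $Q_a\times Q_b$. Couplings whose tables are $\epsilon'$-close in $\ell^1$ are $O(1/n+\epsilon')$-close in $W_1$. It therefore suffices to track the tables of $\gamma_\tau$, which are continuous in $\tau$ because the boundaries of the blocks are null.

Divide the cube further into $L^d$ cells, with $L$ a large multiple of $n$. Color each cell by the block in which it starts. By Birkhoff's theorem and rounding, every table is uniformly approximated, as $L\to\infty$, by the table of a permutation of cells. Choose such tables on a fine time grid, starting with the exact diagonal table, so that consecutive tables differ by at most $\epsilon'$.

To pass from one table to the next, select the surplus cells of each color in each block. Their total volume is at most $\epsilon'$. Both tables have the same row and column sums, so permuting the selected cells among their positions produces the next table. Write this permutation as a product of transpositions of selected cells. All intermediate tables remain $O(\epsilon')$-close. Each transposition is in turn a product of swaps of adjacent cells along a chain of at most $dL$ cells. The chain has volume at most $dL^{1-d}$, which tends to zero since $d\ge2$.

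It remains to perform an adjacent swap by a flow. Rescale the union of the two cells to $(-1,1)^d$, with the common face at $y_1=0$. The Hamiltonian $H=(1-y_1^2)(1-y_2^2)$ has closed, centrally symmetric orbits for $0<H<1$. Half a period maps $(y_1,y_2)$ to $(-y_1,-y_2)$, which exchanges the cells. Multiply the Hamiltonian field by this half period and by cutoffs in $H$ and in $y_3,\dots,y_d$. The result is smooth, compactly supported and divergence-free. Its time-one map is the half turn outside a set of arbitrarily small volume. There are finitely many swaps, so the total exceptional volume can be made smaller than $\epsilon'$. ∎

In particular, any single coupling $\gamma$ is approximated by end points of such flows: apply the lemma to $(1-\tau)\gamma_0+\tau\gamma$.

### A.2 Proof of Theorem 3.2

In Steps 1–3, $o(1)$ denotes a quantity that tends to zero with $\mathcal J(h)$, uniformly in $h$. Fix a channel $j$.

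*Step 1: the row $Z_j$ is nearly independent of the others.* By the chain rule and (1),
$$I(z_{j,u};Z_{-j}\mid c_{j,u})\le\mathcal J_u\qquad\text{for every }u\in[T].$$
Let $F(S)$ be the conditional density of $Z_{-j}$ given $Z_j$. Let $F_u(S_{-u})$ be its conditional density given $c_{j,u}$. Pinsker's inequality gives $\mathbb E\|F-F_u\|_1\le\sqrt{2\mathcal J}$.

These distances are at most $2$, and the law of $S$ is equivalent to $\mu^{\otimes T}$. By absolute continuity, their means under $\mu^{\otimes T}$ are also $o(1)$. Let $S,\tilde S$ be independent with law $\mu^{\otimes T}$, and replace the columns of $S$ by those of $\tilde S$ one at a time. Then
$$\mathbb E\|F(S)-F(\tilde S)\|_1\le2\sum_u\mathbb E\|F-F_u\|_1=o(1).$$
By absolute continuity again, the left-hand side is also $o(1)$ for two independent copies of the true sources. Jensen's inequality now gives
$$\Delta:=\|p(Z)-p(Z_j)p(Z_{-j})\|_1=\mathbb E\|F-\mathbb EF\|_1=o(1).$$

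*Step 2: conditioning nearly commutes with $K$.* Let $\Pi_j$ and $\Pi_j'$ be conditional expectation given $z_{j,t}$ and given $c_{j,t}$. Let $\rho$ be the density of $(s_t,S_{-t})$ relative to the product of its marginals. Under that product, set
$$\rho_1=\mathbb E[\rho\mid z_{j,t},S_{-t}],\qquad\rho_2=\mathbb E[\rho\mid s_t,c_{j,t}],\qquad\rho_0=\mathbb E[\rho\mid z_{j,t},c_{j,t}].$$
The operator $W\Pi_j-\Pi_j'W$ has kernel $\rho_1-\rho_2$.

For any variables $A,B,C$, the triangle inequality gives
$$\|p(A,B,C)-p(A\mid B)p(B,C)\|_1\le2\|p(A,B,C)-p(A,B)p(C)\|_1 .$$
With $A=z_{j,t}$, $B=c_{j,t}$ and $C$ the other rows of $C_t$, this gives $\|\rho_1-\rho_0\|_1\le2\Delta$. With $A=c_{j,t}$, $B=z_{j,t}$ and $C$ the other entries of $z_t$, it gives $\|\rho_2-\rho_0\|_1\le2\Delta$.

The conditional expectations of the fixed function $\rho\in L^2$ have uniformly integrable squares. Hence $\|\rho_1-\rho_2\|_2=o(1)$, and so $\|W\Pi_j-\Pi_j'W\|=o(1)$. Since
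$$K\Pi_j-\Pi_jK=W^*(W\Pi_j-\Pi_j'W)+(W^*\Pi_j'-\Pi_jW^*)W,$$
we obtain $\|K\Pi_j-\Pi_jK\|=o(1)$.

*Step 3: a gap.* Let $\lambda=\min_k\lambda_k$, and let $P$ project onto the eigenfunctions of $K$ with eigenvalue at least $\lambda$. By compactness, $P$ has finite rank and $\|K(1-P)\|<\lambda$. For such a unit eigenfunction $e$, with eigenvalue $\lambda_e$,
$$(K-\lambda_e)(1-P)\Pi_je=(1-P)(K\Pi_j-\Pi_jK)e .$$
Thus $\|(1-P)\Pi_jP\|=o(1)$.

Let $\alpha_j(h)$ be the largest eigenvalue of $B:=P\Pi_jP$. Since $B-B^2=P\Pi_j(1-P)\Pi_jP$, we have $\alpha_j(1-\alpha_j)=o(1)$. Choose $b$ so that $\mathcal J<b$ implies, for every $j$, that $\alpha_j<\delta$ or $\alpha_j>1-\delta$. Define
$$\mathcal V_D:=\{h:\ \mathcal J(h)<b,\ \text{and }\alpha_j(h)<\delta\text{ exactly for }j\in D\}.$$
These sets are disjoint. Part 1 follows from $R_{jk}\le\alpha_j$.

*Step 4: continuity along flows.* For part 2, it suffices to show that $\alpha_j(h_\tau)$ is continuous. By polarization and density, it is enough to treat $\|\Pi_je\|^2$ for continuous, compactly supported $e$, extending $\Pi_j$ to all of $L^2(\mu)$.

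The push-forwards of $\mu$ and $e\mu$ under $h_\tau$ are continuous in $L^1$ by Scheffé's lemma. So are their $j$-th marginals $p_\tau$ and $n_\tau$. We have $\|\Pi_je\|^2=\int n_\tau^2/p_\tau$, and the function $n^2/p$ is Lipschitz on the cone $|n|\le\|e\|_\infty p$. This proves part 2.

*Step 5: each valley reaches zero.* Transform each source by its distribution function, so that $\mu$ is uniform on $(0,1)^d$. Partition the sources into nonempty groups $A_j$, $j\notin D$.

For $j\notin D$, form $y_j$ by concatenating the first $n$ binary digits of the sources in $A_j$, followed by fresh random digits. For $j\in D$, let $y_j$ be fresh uniform noise. Then $y$ is uniform on the cube. By Lemma A.1, there is an end point $h$ of a compactly supported, volume-preserving flow whose channels $j\notin D$ have these leading digits with probability at least $1-\epsilon$.

Let $M(\cdot)$ denote total correlation across time. Assumption 3.1 gives $M(S)\le\sum_uI(s_u;S_{-u})<\infty$. Each column of $Z$ has independent entries, and $M(Z)=M(S)$ by invertibility. The chain rule therefore gives
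$$\mathrm{TC}(Z)=\sum_kM(S_k)-\sum_jM(Z_j).$$
Let $\epsilon\to0$ and then $n\to\infty$. Data processing on the leading digits gives $\liminf M(Z_j)\ge\sum_{k\in A_j}M(S_k)$ for $j\notin D$. Thus $\mathrm{TC}(Z)\to0$.

In the same limit, $e_k$ is approximated in $L^2$ by a function of $z_{j,t}$ whenever $k\in A_j$. Hence $\alpha_j\to1$ for $j\notin D$. Every function in the range of $P$ is approximated by a function of the channels outside $D$. These channels are independent of $z_{j,t}$ for $j\in D$, so $\alpha_j\to0$ for $j\in D$. The maps eventually belong to $\mathcal V_D$, which proves part 3. ∎

### A.3 Simulating Noisy Encoders

From now on, (2) holds. A *noisy encoder* is a pair $(z,a)\in\mathbb R^d\times\mathbb R^d$ that is a measurable function of $s$ and of a Gaussian noise vector independent of $(m,s)$. Its channels are $U_1=(z_1,a)$ and $U_j=z_j$ for $j\ge2$. Define
$$\bar{\mathcal L}(U):=\mathrm{TC}(U)+I(m;s)-\sum_jI(m;U_j).$$
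The chain rule gives
$$\mathrm{TC}(U)+I(m;U)=\mathrm{TC}(U\mid m)+\sum_jI(m;U_j).$$
Hence $\bar{\mathcal L}(U)=\mathrm{TC}(U\mid m)$ whenever $U$ determines $s$. There are two cases that we need:

- For $z=h(s)$ and $a=0$, we have $\bar{\mathcal L}(U)=\mathcal L(h)$.
- For $z=h(s')$, with $(s',a)$ as in (3), we have $\bar{\mathcal L}(U)=\Phi_h(v,c)$. Indeed, $s=c(s'-v)+\sqrt{1-c^2}\,a$, and $a$ is independent of $s'$ given $m$.

**Lemma A.2.** *Among variables $V$ that are conditionally independent of $m$ given $s$, the quantity $I(m;V)$ is uniformly continuous in the total variation distance between the laws of $(m,V)$.*

*Proof.* For a finite quantization $\bar m$ of $m$,
$$0\le I(m;V)-I(\bar m;V)=I(m;V\mid\bar m)\le I(m;s\mid\bar m).$$
The last term does not depend on $V$, and tends to zero as the quantization is refined.

For fixed $\bar m$, the entropy $H(\bar m\mid V)$ is the integral of a continuous, positively homogeneous function of the finite vector of joint densities. This function is uniformly approximated on the simplex by Lipschitz functions. The integral is therefore uniformly continuous in $L^1$. ∎

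**Lemma A.3.**

*(a) If a noisy encoder has $\mathbb E\|z\|^4<\infty$, there are $h^n\in\mathcal H$ such that $(s,h^n(s))\to(s,z)$ in $W_2$ and $\limsup_n\mathcal L(h^n)\le\bar{\mathcal L}(U)$.*

*(b) Let $h$ be tempered, and let $U^\tau$, $\tau\in[0,1]$, be noisy encoders such that:*

- *$(z^\tau,a^\tau)$ is continuous and piecewise smooth in $\tau$, and it and its $\tau$-derivatives are polynomially bounded in $s$ and the noise;*
- *the law of $(m,U^\tau)$ is continuous in total variation, and $\ell(\tau):=\bar{\mathcal L}(U^\tau)$ is finite and continuous;*
- *$z^0=h(s)$, and $a^0$ is independent of $(m,s)$.*

*Then there are flows $h^n_\tau$ from $h$ with $\limsup_n\sup_\tau\mathcal L(h^n_\tau)\le\max_\tau\ell(\tau)$, whose end points satisfy (a) for $U^1$.*

*Proof.* We prove (b) first. Fix $\epsilon>0$. By Lemma A.2, each $I(m;U_j^\tau)$ is continuous in $\tau$. Hence so is $\mathrm{TC}(U^\tau)$.

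*Step 1: one real number per channel.* For $N$ a power of two, let $[z]_N$ denote rounding down to a multiple of $1/N$. Let $q_N:\mathbb R^d\to[0,1)$ be finite-valued maps whose partitions refine and generate the Borel sets. Put
$$V_1=[z_1]_N+q_N(a)/N,\qquad V_j=[z_j]_N\quad(j\ge2).$$
As $N$ increases, $I(m;V_j^\tau)$ increases to $I(m;U^\tau_j)$. By Lemma A.2 and Dini's theorem, the convergence is uniform in $\tau$. Choose $N$ so large that the difference is below $\epsilon$.

The difference $V_j-z_j$ is a measurable function of $U_j$, bounded by $1/N$. The laws of $U_j^\tau$ form a compact set in total variation. We can therefore approximate this difference in probability, uniformly in $\tau$, by a smooth compactly supported function $b_j$ with $|b_j|\le1/N$. With fresh Gaussian noise $\eta'$, set
$$y_j^\tau:=z_j^\tau+b_j(U_j^\tau)+\sigma\eta_j'.$$
The possible values of $V_j$ are a positive distance apart. For accurate $b_j$ and small $\sigma$, rounding $y_j^\tau$ thus recovers $V_j^\tau$ with arbitrarily small error probability, uniformly in $\tau$. Data processing and Lemma A.2 give
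$$\mathrm{TC}(y^\tau)\le\mathrm{TC}(U^\tau),\qquad I(m;y_j^\tau)\ge I(m;U_j^\tau)-2\epsilon.\tag{5}$$

Prefix two segments that lead from $h(s)$ to $y^0$, keeping the encoder equal to $U^0$. On the first, raise the noise level from $0$ to $\sigma$. On the second, scale the $b_j$ from zero to their full size. The first inequality in (5) still holds by data processing. For large $N$ and small $\sigma$, so does the second, by lower semicontinuity. Indeed, $|y_j-h_j(s)|\le1/N+\sigma|\eta_j'|$ on these segments, and $I(m;U_j^0)=I(m;h_j(s))$. Reparametrize the extended path by $[0,1]$.

*Step 2: removing the noise.* Let $R_\tau:\mathbb R^d\to(0,1)^d$ be the Rosenblatt map of $y^\tau$. Its $i$-th entry is the conditional distribution function of $y_i^\tau$ given the preceding entries. It maps $y^\tau$ to a uniform vector.

Each $R_\tau$ is a diffeomorphism, and the path is continuous and piecewise smooth. After the first segment, this follows by differentiating the Gaussian convolution under the expectation. On the first segment, it holds because $h(s)$ has a positive Schwartz density (see Appendix A.4).

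Apply Lemma A.1, with errors tending to zero, to the laws of $(R_0h(s),R_\tau y^\tau)$. With the resulting flows $\varphi^n_\tau$, define
$$h_\tau^n:=R_\tau^{-1}\circ\varphi_\tau^n\circ R_0\circ h.$$
This is a flow from $h$, and $h_\tau^n(s)$ has exactly the law of $y^\tau$.

If $\tau_n\to\tau$, then $(s,h^n_{\tau_n}(s))\to(s,y^\tau)$ in law. We may include $m$ in this convergence, since $m$ is a linear function of $s$ plus independent noise. Lower semicontinuity and (5) give
$$\limsup_n\mathcal L(h^n_{\tau_n})\le\mathrm{TC}(U^\tau)+I(m;s)-\sum_jI(m;y_j^\tau)\le\ell(\tau)+2d\epsilon .$$
Compactness of $[0,1]$ gives the bound on the supremum.

At $\tau=1$, the marginals are fixed, so the convergence also holds in $W_2$. Moreover, $\|y^1-z^1\|_{L^2}\le\sqrt d(1/N+\sigma)$, and $y^1$ has a finite fourth moment. Letting $\epsilon,1/N,\sigma\to0$ along a diagonal sequence proves (b).

For (a), perform Step 1 for the single encoder, with no prefix. In Step 2, replace $R_0\circ h$ by the Rosenblatt map of $s$, and use the statement following Lemma A.1. ∎

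### A.4 Proof of Theorem 3.4

Since $h$ grows polynomially, $\|h^{-1}(z)\|$ grows at least like a positive power of $\|z\|$. The density of $h(x+\xi)$ is therefore a positive Schwartz function that depends continuously on $x$. Its entropy and marginal entropies are finite and continuous. We have
$$G_h(x)=\sum_jH(h_j(x+\xi))-H(\xi)-\mathbb E\log|\det Dh(x+\xi)|.$$
Bounding each marginal entropy through its variance, and the determinant through $Dh^{-1}$, shows that $G_h\ge0$ grows at most polynomially. Hence $\Phi_h$ is finite and continuous.

We join three paths of noisy encoders.

*Step 1: move the information into the first channel.* Let $B_r$ be a Brownian motion with covariance $r\Gamma$. Then
$$\Phi_h\big(B_r,\sqrt{1-r}\big)=\mathbb E[G_h(B_1)\mid B_r],\qquad r\in[0,1],$$
is a nonnegative continuous martingale starting at $\mathcal L(h)$. By Doob's inequality, it reaches $\mathcal L(h)+\varepsilon/2$ with probability at most
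$$\frac{\mathcal L(h)}{\mathcal L(h)+\varepsilon/2}<1.$$
Choose a sample path on which it does not. Substituting $r=\sin^2\theta$ and smoothing, we obtain a smooth curve $v(\theta)$ with $v(0)=0$ and
$$\Phi_h(v(\theta),\cos\theta)<\mathcal L(h)+\varepsilon/2,\qquad0\le\theta\le\pi/2.$$
Follow the encoders $(h(s'),a)$ of (3) along this curve. They start at $(h(s),-\eta)$ and end at $(h(v_1+\eta),s)$, where $v_1=v(\pi/2)$.

*Step 2: replace the de-mixing function.* Keep $a=s$. With fresh noise $\tilde\eta\sim\mathcal N(0,\mathbf I)$, set
$$z=\cos\theta\;h(v_1+\eta)+\sin\theta\;\tilde\eta,\qquad0\le\theta\le\pi/2.$$
Here $z$ is independent of $(m,s)$, so $\bar{\mathcal L}=\mathrm{TC}(z)$. By data processing,
$$\mathrm{TC}(z)\le G_h(v_1)=\Phi_h(v_1,0)<\mathcal L(h)+\varepsilon/2 .$$
This path ends at $(\tilde\eta,s)$.

*Step 3: release the information.* Follow $(s',a)$ in (3) with $v=0$ and noise $\tilde\eta$, while $c=\sin\theta$ increases from $0$ to $1$. The loss is $\Phi_{\mathrm{id}}=0$ throughout. The path ends with $z=s$.

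In Steps 1 and 3, $(m,s',a)$ is a non-degenerate Gaussian vector with continuously varying parameters. In Step 2, the density of $z$ varies continuously in the Schwartz space. The joined path therefore satisfies the hypotheses of Lemma A.3(b), which gives the theorem. ∎

### A.5 Proof of Theorem 3.5

Let $h\in\mathcal H$ be a local minimizer. By Lemma A.3(a), there is $r_0>0$ such that
$$\bar{\mathcal L}(U)\ge\mathcal L(h)\quad\text{whenever }\ \mathbb E\|z\|^4<\infty\ \text{ and }\ \|z-h(s)\|_{L^2}<r_0.\tag{6}$$
For $z=h(s)+\sigma\eta$, we have $\mathrm{TC}(z)\le\sum_jH(z_j)-H(\sigma\eta)<\infty$. Taking $\sigma$ small and $a=0$ shows that $\mathcal L(h)<\infty$.

We use the following consequence of the uniqueness of Laplace transforms.

**(C)** Fix $c>0$. Suppose that $F$ is integrable under $\mathcal N(v,c^2\Gamma)$ for every $v$, and that these integrals vanish for almost every $v$ in a ball. Then $F=0$ almost everywhere.

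*Step 1: admissible perturbations.* Let $w$ be a smooth, compactly supported vector field, and put $h^\epsilon=h\circ(\mathrm{id}+\epsilon w)$. As $(\epsilon,v,c)\to(0,0,1)$, we have $h^\epsilon(s')\to h(s)$ almost surely.

The density of $s'$ relative to the law of $s$ stays bounded in $L^4$ in this limit. By Hölder's inequality, the third moments of $h^\epsilon(s')$ stay bounded, so the convergence also holds in $L^2$. For each $c<1$, that relative density is bounded, so $h^\epsilon(s')$ has a finite fourth moment. Thus (4) and (6) give
$$\Phi_{h^\epsilon}(v,c)\ge\mathcal L(h)\tag{7}$$
for all $(\epsilon,v,c)$ sufficiently close to $(0,0,1)$ with $c<1$.

*Step 2: $G_h$ is constant.* Let $B_r$ be as in Appendix A.4, and let $r_1>0$ be small. Stop $B$ at the time $\zeta$ when it leaves the ball of radius $r_1$, or at time $r_1$ if that comes first. The strong Markov property gives
$$\mathcal L(h)=\mathbb E\,G_h(B_1)=\mathbb E\,\Phi_h\big(B_\zeta,\sqrt{1-\zeta}\big).$$
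By (7), the last integrand is at least $\mathcal L(h)$. It therefore equals $\mathcal L(h)$ almost surely.

On the event $\zeta=r_1$, the point $B_\zeta$ has a positive density on the open ball. Hence $\Phi_h(v,\sqrt{1-r_1})=\mathcal L(h)$ for almost every $v$ in that ball. For $c<1$, the density of $\mathcal N(v,c^2\Gamma)$ relative to $\mathcal N(0,\Gamma)$ is bounded, so (C) applies. We conclude that $G_h=\mathcal L(h)$ almost everywhere.

*Step 3: the constant is zero.* Let $p_x$ be the density of $\mathcal N(x,\mathbf I)$. Let $q_x$ be the density obtained by pulling back, through $h$, the product of the marginals of $h(x+\xi)$. Put $\Lambda_x=\log(p_x/q_x)$. For almost every $x$,
$$\int p_x\Lambda_x=\mathcal L(h),\qquad\int p_x|\Lambda_x|\le\mathcal L(h)+2 .$$

Let $p_x^\epsilon$ be the push-forward of $p_x$ under $\mathrm{id}+\epsilon w$. Since $w$ has compact support, Taylor's theorem gives
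$$|p_x^\epsilon-p_x+\epsilon\operatorname{div}(p_xw)|\le C\epsilon^2e^{C\|x\|}p_x,\qquad|\operatorname{div}(p_xw)|\le C(1+\|x\|)p_x,$$
with $C$ independent of $x$. The total correlation is the smallest KL divergence to a product law. Enlarging $C$, we obtain
$$G_{h^\epsilon}(x)\le D_{\mathrm{KL}}[p_x^\epsilon\|p_x]+\int p_x^\epsilon\Lambda_x\le\mathcal L(h)+\epsilon D_w(x)+C\epsilon^2e^{C\|x\|},$$
where
$$D_w(x):=-\int\operatorname{div}(p_xw)\,\Lambda_x$$
grows at most linearly in $x$.

Average this bound over $x\sim\mathcal N(v,c^2\Gamma)$, and use (7) with both signs of $\epsilon$. This gives $\mathbb E\,D_w(v+cm)=0$ for all small $v$, at a fixed $c<1$. By (C), $D_w=0$ almost everywhere.

Let $w$ range over a countable family that is $C^1$-dense among the test fields supported in each ball. For almost every $x$, the distributional gradient of $\Lambda_x$ then vanishes. Since $p_x$ and $q_x$ both integrate to one, $\Lambda_x=0$. Thus $\mathcal L(h)=0$.

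*Step 4: the zeros.* For almost every $x$, the density of $h(x+\xi)$ is a product. Fix one such point $x_0$. The log ratio of the densities at $x$ and $x_0$ is $(x-x_0)^\top h^{-1}(z)$ plus a constant. This function is therefore a sum of functions of the individual $z_j$. The vectors $x-x_0$ span $\mathbb R^d$, so
$$h^{-1}(z)=\sum_j\chi_j(z_j)$$
for smooth curves $\chi_j:\mathbb R\to\mathbb R^d$.

For $z=h(x_0+\xi)$, these summands are independent and their sum is Gaussian. By the theorem of Cramér (1936), independent summands of a Gaussian vector are themselves Gaussian. A smooth curve cannot carry a Gaussian of rank two or more. The covariance of $\chi_j(z_j)$ is therefore $o_jo_j^\top$ for some vector $o_j$.

Since $\sum_{j=1}^do_jo_j^\top=\mathbf I$, the vectors $o_j$ are orthonormal. Each $z_j$ has full support, so $\chi_j$ lies in a line parallel to $o_j$. Hence $o_j^\top h^{-1}(z)$ depends on $z_j$ alone. It is a diffeomorphism of $\mathbb R$, because $h^{-1}$ is a diffeomorphism of $\mathbb R^d$. Let $\kappa_j$ be its inverse, and let $O$ have rows $o_j^\top$. Then $h_j(s)=\kappa_j((Os)_j)$ for all $j$. ∎
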